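# HOW MANY PROBES A DECISION NEEDS: A MOMENT STAIRCASE FOR OPTIMALITY-FIELD MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Functional-DFL trains a predictive distribution by adding to its regret the error of its optimality field at fixed decisions, called probes. We determine what the best choice of $K$ probes guarantees when a budget is allocated among $d$ assets with bounded outcomes. If $d^{k-1}\ll K\ll d^k$, the worst-case regret of exact field matching converges to a constant $r_k$, the worst-case regret of matching $k$ moments of just *two* assets. The guarantee is therefore a staircase that improves only at integer powers of $d$. The same staircase governs the accuracy required when probes are unlimited. For smooth strictly convex costs, it also gives the regret of the worst local minimizer of the full objective, so keeping the exact regret gradient does not remove it. More generally, no rule based on $o(d^{k+1})$ expectations of any kind asymptotically improves on the best rule based on moments of order at most $k$. We compute $r_k$ up to universal factors for the exponential and mean–CVaR costs.

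## 1 INTRODUCTION

Decision-Focused Learning (DFL) judges a forecast by the cost of acting on it (Donti et al., 2017). Anonymous (2027) observe that a predictive distribution affects a convex stochastic program only through its expected cost gradient, which they call the *optimality field*. Their method, Functional-DFL, combines the exact regret gradient with a squared field error at probes that stay fixed during training.

Their guarantee is effective when the field is affine or separable. Otherwise it requires the probes to cover the decision set, and they describe it as qualitative for their exponential and mean–CVaR tasks. Yet a portfolio cost depends on the outcome through one linear combination, so its field is far from arbitrary. How many probes does such a decision need, and what does a smaller number buy?

We show that the answer is given by moments. Each probe reveals about $d$ expectations, and $O(d^{k-1})$ probes at sparse portfolios recover all moments of order $k$ to any fixed accuracy. The main result is the converse. Until the number of probes reaches order $d^k$, no placement improves on that guarantee by any constant. In particular, $o(d)$ probes certify no more than a correct mean, and $o(d^2)$ probes certify no more than a correct mean and covariance.

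Our contributions are as follows.

1. **The exact value of a probe budget.** We identify the limiting worst-case regret between consecutive powers of $d$, for both the number of probes and the field error (Theorem 2). We also show that moments are asymptotically optimal among all linear summaries of a distribution (Theorem 4).
2. **Local minimizers.** For smooth costs, the worst local minimizer of the population Functional-DFL objective has the same limiting regret, for every positive field weight (Theorem 5).
3. **Sharp rates.** Regret $\epsilon$ requires $d^{\Theta(\beta\log(1/\tau)/\epsilon)}$ probes for mean–CVaR with risk weight $\beta$ and tail probability $\tau$. For the exponential cost, the exponent is asymptotic to $\log(1/\epsilon)/(2\log\log(1/\epsilon))$ (Proposition 6).

## 2 RELATED WORK

**Summaries for Decisions.** Gribonval et al. (2021) study learning from generalized moments, and Gopalan et al. (2024) give nearly tight approximate-rank bounds for convex losses of a scalar outcome. Ye et al. (2026) treat sufficient measurements for linear programs. Polynomial approximation of the gradient gives upper bounds for non-interactive learning (Zheng et al., 2017), and our upper bound is in that spirit. For search on a line, Megow et al. (2026) show that moments are much weaker than other linear measurements. Theorem 4 gives the opposite conclusion for high-dimensional allocation.

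**Lower Bounds from Moment Matching.** The closest lower bound is due to Dagan & Feldman (2020). They show that convex linear models on the Euclidean ball are hard for non-adaptive statistical queries with inexact answers. Their bound does not identify the optimal error. We work on the simplex, allow exact answers to arbitrary queries, and obtain both the power of $d$ and the limiting regret.

Several of our tools are established. Dagan & Feldman encode moment-matched scalars by conditionally independent bits. Chen & Moitra (2019) and Diakonikolas et al. (2022) hide such distributions on a few coordinates. The dimension count goes back at least to Barron (1993), as explained by Hsu (2025). Transfers from degree to size appear for approximate rank (Sherstov, 2011) and, through random planting, for linear programs (Chan et al., 2016). Ghorbani et al. (2021) prove a staircase for random-feature regression. What we add is a transfer that preserves the regret of a convex decision problem up to an arbitrarily small additive error, and a version that produces exact local minimizers.

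## 3 FIELD MATCHING AT FIXED PROBES

### 3.1 Problem Setting

We fix a context. The outcome $Y\in[-1,1]^d$ lists the losses, or negated returns, of $d$ assets, and the decision $w$ lies in the simplex $\Delta_d$. The cost $\ell(t,\eta)$ is continuous and jointly convex on $[-1,1]^2$, where $\eta$ is an optional auxiliary variable. We fix measurable versions of its partial derivatives and assume
$$a\le \ell_t\le b,\qquad |\ell_\eta|\le b,\qquad 0<a\le1\le b.$$
Define
$$\varrho(X)=\min_{|\eta|\le1}\mathbb E\,\ell(X,\eta),\qquad F_P(w)=\varrho(w^\top Y)\ \text{ for }Y\sim P,$$
and $\operatorname{reg}_P(w)=F_P(w)-\min_{\Delta_d}F_P$. The regret $R_P(Q)$ of a predictive law $Q$ is the largest value of $\operatorname{reg}_P$ over the minimizers of $F_Q$. Our lower bounds hold for every choice of minimizer.

Two examples come from Anonymous (2027).

- **Exponential allocation** has $\ell(t)=e^t$. We use a budget constraint in place of their box.
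- **Mean–CVaR** has $\ell(t,\eta)=(1-\beta)t+\beta[\eta+(t-\eta)_+/\tau]$ with $0<\beta<1$ (Rockafellar & Uryasev, 2000). We take $\ell_t=1-\beta+(\beta/\tau)\mathbf 1\{t>\eta\}$.

### 3.2 The Guarantee of a Probe Design

A probe is a point $z=(w,\eta)$ with $\|w\|_1\le1$ and $|\eta|\le1$. The field is $\Phi_Q(z)=\mathbb E_Q\psi(Y,z)$, where
$$\psi(y,z)=\big(y\,\ell_t(w^\top y,\eta),\ \ell_\eta(w^\top y,\eta)\big).$$
For a distribution $\kappa$ of probes, the field error is $D_\kappa^2(Q,P)=\mathbb E_{z\sim\kappa}\|\Phi_Q(z)-\Phi_P(z)\|^2$. Functional-DFL divides this error by the dimension, so we study
$$\mathcal R_d(K,\delta)=\inf_{|\operatorname{supp}\kappa|\le K}\ \sup\big\{R_P(Q):D_\kappa^2(Q,P)\le\delta d\big\}.\tag{1}$$
The supremum is over all laws $P,Q$ on the cube. We allow $\delta=0$, which is exact matching, and $K=\infty$, which includes resampling probes from any fixed distribution.

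For upper bounds we assume that $\ell$ is *rich*: every polynomial is a uniform limit on $[-1,1]$ of linear combinations of the functions $t\mapsto\ell_t(st,\eta)$, with $0\le s\le1$ and $|\eta|\le1$. The exponential cost is rich, by finite differences of $e^{st}$ at $s=0$. Mean–CVaR is rich with $s=1$ alone, since $\eta=1$ gives a nonzero constant and the other thresholds give step functions.

### 3.3 Moment Matching with Two Assets

Write $P\equiv_kQ$ if all mixed moments of total order at most $k$ agree. For $k\ge1$, define
$$r_k=\sup\big\{R_p(q):p\equiv_kq\text{ are laws on }[-1,1]^2\big\}.\tag{2}$$

Two assets already capture moment matching in every dimension. Given $P,Q$ with minimizers $w_P,w_Q$, set
$$X_0=w_Q^\top Y,\qquad X_1=w_P^\top Y.\tag{3}$$
In the resulting two-asset problem, $X_0$ is optimal under $Q$, $X_1$ is optimal under $P$, and holding $X_0$ has regret $\operatorname{reg}_P(w_Q)$. Each moment of $(X_0,X_1)$ is a convex combination of moments of $Y$ of the same order. Hence $P\equiv_kQ$ implies $R_P(Q)\le r_k$.

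## 4 THE VALUE OF PROBES THROUGH MOMENTS

### 4.1 Hiding a Small Problem

A small problem that defeats $k$ moments can be enlarged to defeat any given family of expectations that is not too large.

**Proposition 1 (Regret-preserving embedding).** *Let $p_1\equiv_k\cdots\equiv_kp_J$ be laws on $[-1,1]^{d_0}$. Let $0<\theta\le1/2$ and $m=d_0\lceil\theta^{-2}\rceil$, and suppose that $\Lambda=m^2/(\theta d)\le1$. Let $\Psi$ map $\{\pm1\}^d$ into a Hilbert space $\mathcal H$. There are laws $P_1,\dots,P_J$ on $\{\pm1\}^d$ and a map $\pi:\Delta_d\to\Delta_{d_0}$ such that, for all $j$ and $w$,*
$$\operatorname{reg}_{P_j}(w)\ge\operatorname{reg}_{p_j}(\pi w)-7b\theta,\tag{4}$$
$$\|\mathbb E_{P_j}\Psi-\mathbb E_{P_1}\Psi\|^2\le11\Lambda^{k+1}\max_y\|\Psi(y)\|^2.\tag{5}$$
*If $11J\Lambda^{k+1}\dim\mathcal H\le\theta^2$, the laws can be chosen so that all $\mathbb E_{P_j}\Psi$ are exactly equal.*

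Each asset is replaced by noisy copies, which are hidden among independent decoys. The decoys must be random enough to conceal the copies, but independent assets ordinarily reward diversification and would change the optimal decision. We therefore give each decoy the worst possible loss with probability $1-\theta$. The remaining randomness suffices for concealment when $d$ is large. Appendix A.1 contains the proof.

### 4.2 The Staircase

**Theorem 2 (Exact value of a probe budget).** *Let $k\ge1$, $0<\zeta<1$, and $B=\min\{Kd,1/\delta\}$.*

(i) *There is $c>0$, depending only on $a$ and $b$, such that $1\le B\le(c\zeta^{18}d)^{k+1}$ implies $\mathcal R_d(K,\delta)\ge r_k-\zeta$.*

(ii) *If $\ell$ is rich, there is $C=C(\ell,k,\zeta)$ such that $B\ge Cd^k$ implies $\mathcal R_d(K,\delta)\le r_k+\zeta$.*

*In particular, for rich $\ell$ and $d\to\infty$,*
$$d^k\ll\min\{Kd,1/\delta\}\ll d^{k+1}\quad\Longrightarrow\quad\mathcal R_d(K,\delta)\to r_k.$$

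Here $x\ll y$ means $x/y\to0$. The number of probes and the accuracy of the fit enter through one budget, so a surplus of either cannot replace the other. The design in part (ii) uses averages of at most $k-1$ vertices, or a single vertex when $k=1$, each with a fixed list of scales and thresholds. Appendix A.2 contains the proof.

Applying part (i) at order $k-1$ and part (ii) at order $k$ gives the following consequence.

**Corollary 3 (Probe complexity).** *Let $\ell$ be rich, $k\ge2$, and $r_k<\epsilon<r_{k-1}$. As $d\to\infty$,*
$$\min\{K:\mathcal R_d(K,0)\le\epsilon\}=\Theta(d^{k-1}),\qquad\sup\{\delta:\mathcal R_d(\infty,\delta)\le\epsilon\}=\Theta(d^{-k}).$$

### 4.3 Arbitrary Summaries and Decision Rules

One could replace the field by other expectations, or replace optimization under $Q$ by a more cautious rule. Define
$$\underline{\mathcal R}_d(N)=\inf_{\Psi,\,\mathcal A}\ \sup_P\ \operatorname{reg}_P\big(\mathcal A(\mathbb E_P\Psi)\big),$$
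where $\Psi:[-1,1]^d\to\mathbb R^N$ is bounded and measurable and $\mathcal A:\mathbb R^N\to\Delta_d$ is arbitrary. Let $\underline r_k$ be the supremum over $d$ of the same quantity with $\Psi$ fixed to the monomials of degree at most $k$. Optimizing under any law with the given moments shows that $\underline r_k\le r_k$.

**Theorem 4 (Moments are optimal summaries).** *If $\binom{d+k}{k}\le N=o(d^{k+1})$, then $\underline{\mathcal R}_d(N)\to\underline r_k$.*

Thus statistics designed for the cost have no asymptotic worst-case advantage over moments, which ignore the cost. Appendix A.3 contains the proof.

## 5 LOCAL MINIMIZERS OF THE FUNCTIONAL OBJECTIVE

Functional-DFL also follows the regret gradient, which might correct what the probes miss. Its population objective is
$$\mathcal L_P(Q)=R_P(Q)+\frac{\lambda}{2d}D_\kappa^2(Q,P),\qquad\lambda>0.$$
We let $Q$ range over all laws on the cube, with the weak topology. There is then no misspecification, and the global minimum is zero. Define
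$$\mathcal M_d(K)=\inf_{|\operatorname{supp}\kappa|\le K}\ \sup_{P,Q}\big\{R_P(Q):Q\text{ is a local minimizer of }\mathcal L_P\big\},$$
where local minimizers need not be strict.

**Theorem 5 (The worst local minimizer).** *Let $\ell=\ell(t)$ be rich and $C^2$, with $\ell''>0$. If $d^{k-1}\ll K\ll d^k$, then $\mathcal M_d(K)\to r_k$, uniformly over $\lambda>0$.*

The examples behind the lower bound satisfy the regularity conditions of Anonymous (2027). Their induced decision is unique, strictly complementary, and has a positive definite reduced Hessian. It is also the best decision under $P$ on its own face of the simplex. The field error there is normal to the face, so the projection in the regret gradient (Lee et al., 2026; Anonymous, 2027) removes it entirely. Appendix A.4 contains the proof.

The unprojected error does detect these examples. Convexity and optimality of $w_Q$ give
$$\operatorname{reg}_P(w_Q)\le(\nabla F_P-\nabla F_Q)(w_Q)^\top(w_Q-w_P)\le2\|\Phi_Q(w_Q)-\Phi_P(w_Q)\|_\infty.$$
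One probe at the induced decision therefore reveals an error that both the regret gradient and $o(d^k)$ fixed probes miss.

## 6 TASK-SPECIFIC RATES

**Proposition 6 (Heights of the steps).**

(i) *For exponential allocation and $k\ge2$,*
$$\frac{1}{2e^3(2^kk!)^2}\le\underline r_k\le r_k\le\frac{8e^3}{(2^kk!)^2}.$$

(ii) *For mean–CVaR with $0<\tau\le1/4$ and $k\ge1$, up to universal factors,*
$$\underline r_k\asymp r_k\asymp\beta\min\Big\{1,\frac{\log(1/\tau)}{k}\Big\}.$$

Appendix A.5 contains the proof. The standard $O(1/k)$ Wasserstein bound for laws with $k$ equal moments (see Kong & Valiant, 2017) would give only $O(\beta/(\tau k))$ in part (ii).

With Theorem 2, these rates determine how many probes guarantee regret $\epsilon$. For fixed small $\epsilon$ and $d\to\infty$, the exponent $\log K/\log d$ is as follows, where $o(1)$ refers to $\epsilon\to0$.

| Cost | Necessary and sufficient exponent |
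|---|---|
| Exponential allocation | $\big(\tfrac12+o(1)\big)\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| Mean–CVaR | $\Theta\big(\beta\log(1/\tau)/\epsilon\big)$ |

Since $\underline r_k\asymp r_k$ in both tasks, well-placed probes are asymptotically within a universal factor in regret of the best summary and decision rule of the same size.

## 7 CONCLUSION

For allocation among many assets, the best fixed probes give exactly the guarantee of moment matching, and each additional moment costs a factor of $d$. For smooth costs, the same constants describe the worst local minimizers of Functional-DFL. These are population statements over all bounded laws, and the hard instances depend on the probe design. The dimensions required by our proofs are large, so the results do not predict the performance of a small Gaussian mixture on a particular data set. We leave open the limiting regret within the transitions $K\asymp d^k$.

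## A PROOFS

Joint convexity of $\ell$ makes $\varrho$ convex. The next three properties hold for each fixed $\eta$ and survive minimization.

- **(P1)** $|\varrho(X)-\varrho(X')|\le b\,\mathbb E|X-X'|$.
- **(P2)** If $X'\ge X$, then $\varrho(X')\ge\varrho(X)+a\,\mathbb E(X'-X)$.
- **(P3)** $\varrho(X)\ge\varrho(\mathbb E[X\mid\mathcal G])$ for every $\sigma$-field $\mathcal G$.

By (P1), $|F_P-F_{P'}|\le2b\operatorname{TV}(P,P')$, and weak convergence of laws on the cube implies uniform convergence of their objectives.

### A.1 Proof of Proposition 1

*Proof.* **Construction.** Let $\mu$ be the product law on $\{\pm1\}^d$ with $\mu(y_i=-1)=\theta$. The functions
$$\chi_I(y)=\prod_{i\in I}\frac{y_i-(1-2\theta)}{2\sqrt{\theta(1-\theta)}},\qquad I\subseteq[d],$$
form an orthonormal basis of $L^2(\mu)$, and $|\chi_I|\le\theta^{-|I|/2}$.

Choose a set $A\subseteq[d]$ of size $m$ and split it into $d_0$ blocks of size $n=\lceil\theta^{-2}\rceil$. To define $\hat P_j$, draw $X\sim p_j$. Given $X$, draw independent signs on $A$, with mean $X_i$ throughout block $i$. Draw the remaining coordinates, the decoys, independently as under $\mu$.

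**Regret.** Let $\pi w$ sum the weights in each block and add the decoy weight to the first asset. Replacing all decoys by $1$ changes $w^\top Y$ by at most $2\theta$ in $L^1$. After this replacement, its conditional mean given $X$ is at least $(\pi w)^\top X$. By (P1)–(P3),
$$F_{\hat P_j}(w)\ge F_{p_j}(\pi w)-2b\theta.$$
Conversely, spreading $v\in\Delta_{d_0}$ evenly within the blocks gives a loss with conditional mean $v^\top X$ and conditional variance at most $1/n$. Thus $\min F_{\hat P_j}\le\min F_{p_j}+b\theta$. Eq. 4 follows for any laws $P_j$ with $\operatorname{TV}(P_j,\hat P_j)\le\theta$.

**Choice of $A$.** Let $f_j$ be the density of $\hat P_j-\hat P_1$ with respect to $\mu$. It depends only on $y_A$. For $I\subseteq A$, the conditional mean of $\chi_I$ is a polynomial of degree at most $|I|$ in $X$. Moment matching therefore gives
$$f_j=\sum_{I\subseteq A,\ |I|>k}\hat f_j(I)\chi_I,\qquad\hat f_j(I)^2\le4\theta^{-|I|}.$$
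In particular, $\sum_I\hat f_j(I)^2(\theta/m)^{|I|}\le4(1+1/m)^m\le11$. For any linear map $M$ from $L^2(\mu)$ into a Hilbert space, Cauchy–Schwarz yields
$$\|Mf_j\|^2\le11\sum_{I\subseteq A,\ |I|>k}(m/\theta)^{|I|}\|M\chi_I\|^2.$$
The right side does not depend on $j$. A uniformly random $A$ contains a given $I$ with probability at most $(m/d)^{|I|}$. Since $\Lambda\le1$, some $A$ satisfies
$$\max_j\|Mf_j\|^2\le11\Lambda^{k+1}\sum_{I\subseteq[d]}\|M\chi_I\|^2.\tag{6}$$
For $Mf=\mathbb E_\mu[f\Psi]$, the last sum equals $\mathbb E_\mu\|\Psi\|^2$ by Parseval's identity. Taking $P_j=\hat P_j$ proves Eq. 5.

**Exact equality.** Now let $M$ be the orthogonal projection onto the span of the coordinates of $\Psi-\mathbb E_\mu\Psi$. The last sum in Eq. 6 is then at most $\dim\mathcal H$. Put $g_j=Mf_j$ and $g=\max_jg_j$. Each $g_j$ has mean zero, and $g\ge g_1=0$. By hypothesis,
$$\mathbb E_\mu g\le\Big(\sum_j\|g_j\|^2\Big)^{1/2}\le\theta.$$
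Hence
$$P_j=\frac{\hat P_j+(g-g_j)\mu}{1+\mathbb E_\mu g}$$
is a probability law within $\theta$ of $\hat P_j$ in total variation. The density of $P_j-P_1$ is proportional to $f_j-Mf_j$, which is orthogonal to constants and to the range of $M$. Thus $\mathbb E_{P_j}\Psi=\mathbb E_{P_1}\Psi$. □

### A.2 Proof of Theorem 2

*Proof of (i).* We may assume $r_k>\zeta$. For a two-asset law $p$, write $G_p(u)=\varrho((1-u)X_0+uX_1)$.

By Eq. 3, there are laws $p\equiv_kq$ such that $u=0$ minimizes $G_q$ and $G_p(0)-G_p(1)\ge r_k-\zeta/4$. Since
$$G_p(0)-G_p(1)\le\varrho(1)-G_p(1)\le b\,\mathbb E_p(1-X_1)$$
and the means agree, $\mathbb E_q(1-X_1)\ge\zeta/(2b)$.

Under both laws, replace $X_1$ by $X_1+\frac{\zeta}{8b}(1-X_1)$. This affine map preserves the square and the relation $\equiv_k$. By (P1) and (P2), the new laws satisfy
$$G_p(0)-G_p(1)\ge r_k-\frac\zeta2,\qquad G_q(u)\ge G_q(0)+\sigma u,\qquad\sigma=\frac{a\zeta^2}{16b^2}.\tag{7}$$

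Fix $\kappa$. We apply Proposition 1 to $p,q$ with $\theta=\sigma\zeta/(56b^2)$ and $\Psi(y)=\psi(y,\cdot)\in L^2(\kappa;\mathbb R^{d+1})$. Here
$$\Lambda\le\frac{16}{\theta^5d},\qquad\|\Psi\|^2\le2b^2d,\qquad\dim\mathcal H\le2Kd.$$
Define $c$ by $c\zeta^{18}=\theta^6/(112b)$, so that $c$ depends only on $a,b$. The hypothesis on $B$ gives
$$B\Lambda^{k+1}\le\Big(\frac{\theta}{7b}\Big)^{k+1}\le\frac{\theta^2}{49b^2}.$$
As $B\ge1$, this also gives $\Lambda\le1$. If $B=Kd$, the exact case of the proposition provides $P,Q$ with $D_\kappa=0$. If $B=1/\delta$, Eq. 5 provides $P,Q$ with $D_\kappa^2\le\delta d$.

Let $w$ be any minimizer of $F_Q$ and write $\pi w=(1-u,u)$. Eqs. 4 and 7 give $\sigma u\le7b\theta$. Since $G_p$ is $2b$-Lipschitz,
$$\operatorname{reg}_P(w)\ge G_p(u)-G_p(1)-7b\theta\ge r_k-\frac\zeta2-\frac{14b^2\theta}{\sigma}-7b\theta\ge r_k-\zeta.\qquad\square$$

*Proof of (ii).* There is $\epsilon_0>0$ such that two-asset laws whose moments of order at most $k$ differ by at most $\epsilon_0$ have regret at most $r_k+\zeta$. Otherwise, take counterexamples with $\epsilon_0\to0$ and pass to a subsequence along which both laws and the chosen minimizer converge. The objectives converge uniformly, so the limit contradicts Eq. 2. By Eq. 3, the same $\epsilon_0$ works in every dimension.

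Put $\epsilon_1=\epsilon_0/(3(2e)^k)$. By richness, there are a finite set $\Gamma$ of pairs $(s,\eta)$ and a constant $L$ such that each of $1,t,\dots,t^{k-1}$ is uniformly within $\epsilon_1$ of a combination of the functions $\ell_t(st,\eta)$, $(s,\eta)\in\Gamma$, with coefficients of absolute sum at most $L$.

Let $W$ consist of the averages of at most $k-1$ vertices, with repetition allowed. For $k=1$, let $W$ be one vertex. Take $\kappa$ uniform on the probes $(sw,\eta)$ with $w\in W$ and $(s,\eta)\in\Gamma$. Their number is $K_0\le k|\Gamma|d^{k-1}$.

If $D_\kappa^2\le\delta d$, each field coordinate at each probe has error at most $\sqrt{K_0\delta d}$. For large $C$, the condition $B\ge Cd^k$ ensures $K_0\le K$ and $L\sqrt{K_0\delta d}\le\epsilon_1$. Consequently,
$$\big|(\mathbb E_P-\mathbb E_Q)[Y_i(w^\top Y)^j]\big|\le3\epsilon_1\qquad(i\in[d],\ w\in W,\ 0\le j<k).$$
For $1\le j<k$, the polarization identity
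$$x_1\cdots x_j=\frac1{j!}\sum_{\emptyset\ne U\subseteq[j]}(-1)^{j-|U|}\Big(\sum_{u\in U}x_u\Big)^j$$
writes each monomial of degree $j$ as a combination of the $(w^\top Y)^j$, $w\in W$. The coefficients have absolute sum at most $2^jj^j/j!\le(2e)^k$. All moments of order at most $k$ therefore agree within $\epsilon_0$. □

### A.3 Proof of Theorem 4

*Proof.* Taking the monomials as $\Psi$ gives $\underline{\mathcal R}_d(N)\le\underline r_k$.

Fix $\zeta>0$. A rule can be chosen separately for each moment vector. Hence there are $d_0$ and a moment vector such that every $v\in\Delta_{d_0}$ has $\operatorname{reg}_p(v)>\underline r_k-\zeta$ for some law $p$ with those moments. These conditions are open in $v$, so finitely many laws $p_1,\dots,p_J$ suffice by compactness.

Fix $\theta\le\min\{1/2,\zeta/(7b)\}$. Since $N=o(d^{k+1})$, the exact case of Proposition 1 applies to every $\Psi$ once $d$ is large. Any rule then returns the same $w$ for all $P_j$. By Eq. 4, this $w$ has regret at least $\underline r_k-2\zeta$ under one of them. □

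### A.4 Proof of Theorem 5

*Proof.* **Upper bound.** We use a standard monotonicity property of proper scoring rules (see Nau, 1985). Let $Q_t=(1-t)Q+tP$ with $t>0$, and let $w_t$ and $w_0$ minimize $F_{Q_t}$ and $F_Q$. Since $F_{Q_t}=(1-t)F_Q+tF_P$ and $F_Q(w_t)\ge F_Q(w_0)$, we have $F_P(w_t)\le F_P(w_0)$. Thus $R_P(Q_t)\le R_P(Q)$, while the field error is multiplied by $(1-t)^2$. Every local minimizer therefore has $D_\kappa=0$, and Theorem 2(ii) applies.

**A symmetric small problem.** For the lower bound, fix $0<\zeta<\min\{1,r_k\}$, the case $r_k=0$ being trivial. Take $p,q$ from Eq. 7, so that
$$G_q'(0)=\mathbb E_q[\ell'(X_0)(X_1-X_0)]\ge\sigma.$$
Replace $X_0,X_1$ by blocks $A_0,A_1$ of $n$ conditionally independent signs, as in Appendix A.1. Let $\bar w$ be uniform on $A_0$, and put $\bar Y=\bar w^\top Y$. The block averages converge to $X_0,X_1$ in $L^2$ as $n\to\infty$.

Fix a large $n$, and then mix both laws with the same small multiple of the uniform law. We obtain $\tilde p\equiv_k\tilde q$ on $\{\pm1\}^m$, with $m=2n$. These laws have full support, are invariant under permutations of $A_0$, and satisfy
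$$\operatorname{reg}_{\tilde p}(\bar w)\ge r_k-\zeta,\qquad\mathbb E_{\tilde q}[\ell'(\bar Y)(Y_j-\bar Y)]\ge\sigma/2\quad(j\in A_1).\tag{8}$$

**An embedding with exact marginals.** Fix $\kappa$ and use $\mu$ and $\chi_I$ from Appendix A.1 with $\theta=\sigma/(16b)$. Let $\mathcal V$ be spanned by the $\chi_I$ with $|I|\le k$ and by the at most $Kd$ nonzero coordinates of $\psi$ at the probes. Writing $\Pi$ for orthogonal projection, we have $\sum_{|I|>k}\|\Pi_{\mathcal V}\chi_I\|^2\le Kd$. Averaging gives a set $A$ of size $m$ with
$$\gamma^2:=\sum_{I\subseteq A,\ |I|>k}\|\Pi_{\mathcal V}\chi_I\|^2\le Kd\,(m/d)^{k+1}=o(1).$$
Let $\mathcal W$ be the span of the $\chi_I$ in this sum. Then $\|\Pi_{\mathcal V}v\|\le\gamma\|v\|$ for $v\in\mathcal W$.

Place $\tilde p,\tilde q$ on $A$ and add independent decoys to obtain $\hat P,\hat Q$. The density $f$ of $\hat P-\hat Q$ lies in $\mathcal W$, and its norm does not depend on $d$. On $\mathcal W$, the self-adjoint operator $\Pi_{\mathcal W}(\mathrm{Id}-\Pi_{\mathcal V})$ is at least $(1-\gamma^2)\mathrm{Id}$. For large $d$, some $v\in\mathcal W$ therefore satisfies
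$$\Pi_{\mathcal W}(v-\Pi_{\mathcal V}v)=f,\qquad\|v\|\le\|f\|/(1-\gamma^2).$$

Put $g=f-(v-\Pi_{\mathcal V}v)$, so that $f-g\perp\mathcal V$. The function $g$ is orthogonal to $\mathcal W$ and to every $\chi_I$ with $|I|\le k$. Hence $\mathbb E_\mu[g\mid Y_A]=0$. Moreover $g=(\mathrm{Id}-\Pi_{\mathcal W})\Pi_{\mathcal V}v$, so $\|g\|\le\gamma\|v\|=o(1)$. Set
$$h=\mathbb E_\mu[g_+\mid Y_A]=\mathbb E_\mu[g_-\mid Y_A],$$
$$P=\hat P+(g_--h)\mu,\qquad Q=\hat Q+(g_+-h)\mu.$$

For each $x\in\{\pm1\}^A$, we have $h(x)\mu(Y_A=x)\le\|g\|$. For large $d$ this is below every atom of $\tilde p$ and $\tilde q$, so $P,Q$ are probability laws. Their marginals on $A$ are exactly $\tilde p,\tilde q$. Since $P-Q=(f-g)\mu$, we have $D_\kappa(Q,P)=0$. Also $\operatorname{TV}(Q,\hat Q)\le\|g\|\le\theta$ for large $d$. All these estimates are uniform in $\kappa$.

**Local minimality.** By symmetry, the coordinates of $\nabla F_P(\bar w)$ are equal on $A_0$, and so are those of $\nabla F_Q(\bar w)$. Thus $\bar w$ minimizes both objectives on the face spanned by $A_0$.

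A decoy $i$ has $Q(Y_i=-1)\le2\theta$. For $j\in A_1$, this gives $\mathbb E_Q[\ell'(\bar Y)(Y_i-Y_j)]\ge-4b\theta=-\sigma/4$. Together with Eq. 8,
$$\partial_iF_Q(\bar w)-\partial_{i'}F_Q(\bar w)\ge\sigma/4\qquad(i\notin A_0,\ i'\in A_0).\tag{9}$$
The Hessian is positive definite on the face, because $\tilde q$ has full support and $\ell''>0$. Hence $\bar w$ is the unique minimizer of $F_Q$, it is strictly complementary, and $R_P(Q)\ge r_k-\zeta$.

As $Q'\to Q$ weakly, $F_{Q'}$ and its gradient converge uniformly, and its minimizers converge to $\bar w$. The strict gaps in Eq. 9 persist, which forces those minimizers onto the face spanned by $A_0$. Since $\bar w$ is optimal for $P$ on that face, all $Q'$ near $Q$ satisfy
$$\mathcal L_P(Q')\ge R_P(Q')\ge R_P(Q)=\mathcal L_P(Q)$$
for every $\lambda$. □

### A.5 Proof of Proposition 6

*Proof.* **A common lower bound.** Suppose that $\xi\in\{0,\pm1\}$, $v>0$, $|Z|+v\le1$, and $\mathbb E[\xi Z^i]=0$ for $0\le i<k$. Let $p$ be the law of $(Z+v\xi,Z-v\xi)$, and let $q$ be the law with the assets exchanged. Only odd powers of $\xi$ distinguish their moments, so $p\equiv_kq$.

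A portfolio has loss $Z+t\xi$ under $p$ and $Z-t\xi$ under $q$, for some $|t|\le v$. The function $H(t)=\varrho(Z+t\xi)$ is convex. Averaging the two regrets gives
$$\underline r_k\ge H(0)-H(-v).\tag{10}$$

**Exponential cost, upper bound.** Interpolation at $k$ Chebyshev nodes gives a polynomial $T$ of degree below $k$ with $|e^t-T(t)|\le E:=e\,2^{1-k}/k!$ on $[-1,1]$.

Take $p\equiv_kq$ in the form of Eq. 3 and let $V=X_1-X_0$. Since $k\ge2$, the value $s^2=\mathbb EV^2$ is the same under both laws. Optimality gives $\mathbb E_q[e^{X_0}V]\ge0$. As $\ell''\ge1/e$ and $T(X_0)V$ has degree at most $k$,
$$\mathbb E_p[e^{X_0}-e^{X_1}]\le(\mathbb E_q-\mathbb E_p)\big[(e^{X_0}-T(X_0))V\big]-\frac{s^2}{2e}\le2Es-\frac{s^2}{2e}\le2eE^2.$$
This is the claimed bound.

**Exponential cost, lower bound.** Let $\rho=1-1/(2k)$ and $x_j=\rho\cos(j\pi/k)$ for $0\le j\le k$. Give $(Z,\xi)=(x_j,(-1)^j)$ probability $1/k$, halved at the two ends.

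By discrete cosine orthogonality, the functional $f\mapsto\mathbb E[\xi f(Z)]$ vanishes on polynomials of degree below $k$. It equals $1$ on the degree-$k$ Chebyshev polynomial of $[-\rho,\rho]$. It is therefore $2^{1-k}\rho^k$ times the divided difference at these nodes. Since $\rho^k\ge1/2$, the mean value theorem for divided differences gives
$$H'(0)=\mathbb E[\xi e^Z]\ge g:=\frac1{e\,2^kk!}.$$
Take $v=g/e\le1/(2k)$. As $H''\le e$, Eq. 10 gives $\underline r_k\ge g^2/(2e)$.

**Mean–CVaR, upper bound.** Write $\operatorname{CVaR}(X)=\min_{\eta\in\mathbb R}\{\eta+\mathbb E(X-\eta)_+/\tau\}$. The means agree under moment matching, so $r_k$ is at most $2\beta$ times the largest CVaR difference between scalar laws $p\equiv_kq$ on $[-1,1]$. In particular, $r_k\le4\beta$.

Put $\nu=\lceil\log_2(1/\tau)\rceil\ge2$, $n=\lfloor k/\nu\rfloor+1$, and $h=\pi^2/n$. Let $\Theta\in[-\pi,\pi]$ have density proportional to the Jackson kernel
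$$\Big(\frac{\sin(n\varphi/2)}{n\sin(\varphi/2)}\Big)^{2\nu},$$
an even trigonometric polynomial of degree $\nu(n-1)\le k$. The ratio in parentheses is at least $2/\pi$ on $|\varphi|\le\pi/n$, and its absolute value is at most $\pi/(n|\varphi|)$. Hence
$$\mathbb E(|\Theta|-h)_+\le\frac{2\int_h^\infty\varphi\,(\pi/(n\varphi))^{2\nu}\,d\varphi}{(2\pi/n)(2/\pi)^{2\nu}}=\frac{\pi h\,4^{-\nu}}{2(\nu-1)}\le\tau h.$$

For any $\eta$, the formula $T(\cos\varphi)=\mathbb E(\cos(\varphi+\Theta)-\eta-h)_+$ defines a polynomial of degree at most $k$, because its right side is an even trigonometric polynomial of degree at most $k$. Since cosine is $1$-Lipschitz,
$$(t-\eta-2h)_+-\tau h\le T(t)\le(t-\eta)_++\tau h\qquad(|t|\le1).$$
Choose $\eta$ optimal for $q$ and use the threshold $\eta+2h$ for $p$. The equality $\mathbb E_pT=\mathbb E_qT$ gives $\operatorname{CVaR}_p\le\operatorname{CVaR}_q+4h$. Therefore $r_k\le8\beta h\le8\pi^2\beta\nu/k$.

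**Mean–CVaR, lower bound.** We use the duality between moment matching and polynomial inequalities. Megow et al. (2026) apply it with a first derivative, and here we need a derivative of order about $\log(1/\tau)$. Now put
$$\nu=1+\Big\lfloor\log_{11}\frac1{4\tau}\Big\rfloor,\qquad h=\min\Big\{\frac12,\frac{\nu}{16ek}\Big\}.$$
For $1\le i\le\nu$, let $\varphi_i=-h(1+i/\nu)$ and $x_i=\frac12\sin\varphi_i\le-h/4$. The Lagrange weights for extrapolating from the $\varphi_i$ to $0$ are $\omega_i=\prod_{j\ne i}(\nu+j)/(j-i)$. They satisfy
$$\sum_i|\omega_i|\le\sum_i\frac{(2\nu)^{\nu-1}}{(i-1)!\,(\nu-i)!}=\frac{(4\nu)^{\nu-1}}{(\nu-1)!}\le(4e)^{\nu-1}\le\frac1{4\tau}.$$

Bernstein's inequality states that differentiating a trigonometric polynomial of degree at most $k$ multiplies its supremum norm by at most $k$. Apply it $\nu$ times to $T(\frac12\sin\varphi)$, where $T$ is any polynomial of degree at most $k$. The interpolation remainder formula gives
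$$\Big|T(0)-\sum_i\omega_iT(x_i)\Big|\le\frac{(2hk)^\nu}{\nu!}\max_{|t|\le1/2}|T(t)|\le\frac18\max_{|t|\le1/2}|T(t)|.$$
By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\alpha$ on $[-1/2,1/2]$, of total absolute mass at most $1/8$, such that
$$\tau\delta_0-\tau\sum_i\omega_i\delta_{x_i}-\tau\alpha$$
annihilates all these polynomials.

Define $(Z,\xi)$ by giving $Z$ the absolute mass of each term and letting $\xi$ record its sign. This uses mass at most $9\tau/8+1/4<1$. Place the remaining mass at $(Z,\xi)=(-1/2,0)$. Then $\mathbb E[\xi Z^i]=0$ for $0\le i\le k$.

Let $v=h/8$ and $|t|\le v$. The variable $Z+t\xi$ equals $t$ with probability at least $\tau$. It exceeds $t$ only on the part arising from $\alpha$, which has probability at most $\tau/8$. Thus $\eta=t$ is an optimal threshold, and
$$\operatorname{CVaR}(Z+t\xi)=t+\tau^{-1}\mathbb E\big(Z+t(\xi-1)\big)_+.$$
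The second term is $\frac14$-Lipschitz in $t$. Since $\mathbb E\xi=0$, the mean does not depend on $t$, and Eq. 10 gives
$$\underline r_k\ge\frac34\beta v=\frac{3\beta h}{32}.$$
Finally, $\nu\asymp\log(1/\tau)$ for $\tau\le1/4$, which completes the proof. □
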